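# Optimal complexity of infeasible proximal and high-order methods for convex programming, with or without randomization

Claude

*Autonomous unpublished manuscript*

**Abstract** The improvement function turns a convex program into unconstrained subproblems whose objective changes along the iterations. We determine what this change costs for methods of every order. A method may query Taylor polynomials of data that are Hölder smooth of order $p+1$, where $p>0$. Alternatively, for nonsmooth data and $p\geqslant1$, it may solve Moreau–Yosida subproblems of the improvement function with a proximal term of degree $p+1$. We assume known bounds on the distance to a solution and on the initial residuals, but none on the multiplier. In high dimension, the worst-case number of oracle calls needed to bring the objective error and the constraint violation below $\varepsilon$ is
$$\Theta\Big(\big(\varepsilon^{-1}(\ln\ln\ln\varepsilon^{-1})^{p}\big)^{2/(3p+1)}\Big).$$
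The upper bound is attained by a deterministic infeasible method. The lower bound holds for all randomized methods, already for a linear objective and one $C^\infty$ constraint. The iterated logarithm disappears when the optimal value is known. It also disappears under a growth condition of order $p+1$, for which we obtain an R-linear rate independent of the multiplier.

**Keywords** Convex constraint, improvement function, Moreau–Yosida regularization, high-order method, randomized lower bound

## 1 Introduction

Many planning problems ask for the cheapest decision whose risk stays below a cap. Let $f(x)$ be the cost of a decision $x$, and let $c(x)$ be the amount by which its worst loss over several scenarios exceeds the cap. With convex costs and losses, this gives the problem
$$\text{minimize}\quad f(x)\quad\text{s.t.}\quad c(x)\leqslant0, \tag{1}$$
where $f,c:\mathbb R^n\to\mathbb R$ are convex. When the cap is close to the least attainable risk, the Lagrange multiplier can be arbitrarily large. One therefore wants methods that need no penalty parameter, no feasible starting point and no knowledge of the optimal value $f^*$.

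The usual tool is the improvement function. We write it with a weight $\theta>0$ and a target $t$:
$$h_{\theta,t}(y)=\max\{\theta(f(y)-t),\,c(y)\}. \tag{2}$$
Sagastizábal and Solodov [16] built an infeasible bundle method on $h_{1,f(x)}$, where $x$ is the current iterate. Shen, Guo and Pang [17] combined it with the Moreau–Yosida regularization and the quasi-Newton steps of [12], so as to treat (1) like a smooth unconstrained problem. They point out the obstacle: the function being minimized changes at every descent step. This raises the question studied here. Can proximal or Newton-type steps on a changing improvement function be as efficient as the same steps on a fixed function?

Fix $p,L,D>0$ and a starting point $x^0$, all known to the method. We assume that (1) has a solution $\bar x$ and that
$$\|\bar x-x^0\|\leqslant D,\qquad |f(x^0)-f^*|\leqslant LD^{p+1},\qquad c(x^0)\leqslant LD^{p+1}. \tag{3}$$
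A point $x$ is an *$\varepsilon$-solution* if $f(x)\leqslant f^*+\varepsilon$ and $c(x)\leqslant\varepsilon$. Put $\kappa=LD^{p+1}/\varepsilon$, $q=\lceil p\rceil$ and $\nu=p+1-q\in(0,1]$. We call a function *$p$-smooth* if its $q$th derivative is Hölder continuous with exponent $\nu$ and constant $L$. We consider two oracles.

**(P)** The data may be nonsmooth. Given $y,\theta,t$, the oracle returns
$$u=\arg\min_w\Big\{h_{\theta,t}(w)+\frac{L}{p+1}\|w-y\|^{p+1}\Big\} \tag{4}$$
together with $f(u)$ and $c(u)$. For $p=1$ this is the Moreau–Yosida subproblem of [16, 17].

**(T)** The data are $p$-smooth. Given $y$, the oracle returns the Taylor polynomials of degree $q$ of $f$ and $c$ at $y$. Gradient and quasi-Newton methods correspond to $p=1$, and Newton-type methods to $p=2$.

Without constraints, and for integer $p$, the complexity with (T) is $\Theta(\kappa^{2/(3p+1)})$ [2, 3, 8, 14]. Randomization cannot improve it by more than logarithmic factors [6]. With constraints, the published bounds lose either a function of the multiplier or a logarithm. For $p=1$, Zhang and Lan [21] obtain $O(\varepsilon^{-1/2})$ with a constant that grows with the multiplier. Root finding in $t$ [1, 15] avoids this dependence, at the cost of a factor $\ln(1/\varepsilon)$ in the bounds of Zhang et al. [20] for $p=1$ and of Deng, Lan and Lin [4] for $p\leqslant1$. Piecewise smooth constraints are studied in [10], and high-order methods for constrained problems in [5]. These works do not decide whether a loss is necessary.

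Define
$$\mathcal N_p(\kappa)=\big(\kappa\,(\ln\ln\ln\kappa)^p\big)^{2/(3p+1)}. \tag{5}$$
For large $\kappa$ we prove the following.

- A deterministic method finds an $\varepsilon$-solution with $O(\mathcal N_p(\kappa))$ calls to either oracle, in every dimension (Theorem 4.1).
- In a dimension polynomial in $\kappa$, every randomized method needs $\Omega(\mathcal N_p(\kappa))$ calls to succeed with probability $1/2$. This holds for (T) with every $p>0$, even if derivatives of all orders are returned. For $p\geqslant1$ it holds when (P) is available as well (Theorem 5.1).
- If $\max\{f-f^*,c\}$ grows at least like $\mu$ times the $(p+1)$th power of the distance to the solution set, then $O((1+L/\mu)^{2/(3p+1)}\ln\kappa)$ calls suffice (Theorem 6.1).

When $f^*$ is known, $O(\kappa^{2/(3p+1)})$ calls suffice (Note 2). So the extra factor in (5) is caused by the need to change the objective. Although it is numerically tiny, neither random choices nor higher derivatives remove it, and for $p\geqslant1$ exact subproblem solutions do not remove it either. Throughout, only oracle calls are counted.

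Section 2 introduces descent and null steps of order $p$. Section 3 gives the algorithm, and Section 4 bounds its complexity. Section 5 proves the lower bound, Section 6 treats R-linear convergence, and Section 7 concludes.

The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $\operatorname{dist}(z,\emptyset)=+\infty$. Constants denoted by $C$ or hidden in $O,\Omega,\Theta$ depend only on $p$. Except in Section 5, the proofs and the algorithm are rescaled so that $x^0=0$ and $L=D=1$.

## 2 Descent steps and null steps

Let $h=h_{\theta,t}$ with $0<\theta\leqslant1$. A point $u$ and an affine function $\ell\leqslant h$ form an *admissible pair at $y$* if
$$h(u)\leqslant\ell(y)-\big(\|\nabla\ell\|/5\big)^{1+1/p}. \tag{6}$$
This is a version of the large-step condition of Monteiro and Svaiter [13].

**Lemma 2.1** *An admissible pair at $y$, and the value $h(u)$, can be obtained from one call to* (P) *or two calls to* (T).

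*Proof* Write $d=u-y$, and read $\|d\|^{p-1}d$ as $0$ when $d=0$. For (P) we have $g=-\|d\|^{p-1}d\in\partial h(u)$. The function $\ell=h(u)+\langle g,\cdot-u\rangle$ satisfies $\ell(y)=h(u)+\|g\|^{1+1/p}$.

For (T), put $f_1=\theta(f-t)$ and $f_2=c$, and let $T_1,T_2$ be their Taylor polynomials at $y$. For every $u$,
$$|f_i(u)-T_i(u)|\leqslant\|d\|^{p+1},\qquad\|\nabla f_i(u)-\nabla T_i(u)\|\leqslant\|d\|^p.$$
Let $u$ minimize $\max_iT_i+\frac4{p+1}\|\cdot-y\|^{p+1}$, which is coercive because $q<p+1$. There are convex weights $a_i$, supported on the active indices, with $\sum a_i\nabla T_i(u)=-4\|d\|^{p-1}d$. Call the oracle at $u$ and set
$$\ell=\sum_i a_i\big(f_i(u)+\langle\nabla f_i(u),\cdot-u\rangle\big),\qquad g=\nabla\ell.$$
Then $\ell\leqslant h$, and
$$\ell(u)\geqslant h(u)-2\|d\|^{p+1},\qquad-\langle g,d\rangle\geqslant3\|d\|^{p+1},\qquad\|g\|\leqslant5\|d\|^p.$$
Hence $\ell(y)\geqslant h(u)+\|d\|^{p+1}$, which gives (6). □

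**Note 1** The same proof applies when $c$ is a maximum of several $p$-smooth constraints. Also, (4) need not be solved exactly. Suppose $u$ solves it for a cutting-plane model $\check h\leqslant h$, and $h(u)-\check h(u)\leqslant\frac12\|d\|^{p+1}$. Then $u$ and the aggregate linearization are admissible. For $p=1$ this is an acceptance test of the kind used in [12, 17].

Fix $\delta>0$ and $\alpha\in(0,1]$. Suppose we have a point $x$, a bound $U\geqslant\delta/2$ with $h(x)\leqslant U$, and an auxiliary point $z$. A *step* computes an admissible pair at
$$y=(1-\alpha)x+\alpha z.$$
If $h(u)\leqslant U-\alpha\delta/8$, it is a *descent step*, and $(x,U)$ is replaced by $(u,U-\alpha\delta/8)$. Otherwise it is a *null step*. This coupling of $x$ and $z$ comes from accelerated level methods [4, 9].

**Lemma 2.2** *After a null step,*
$$\operatorname{dist}\big(z,\{\ell\leqslant\delta/4\}\big)\geqslant\varrho_0:=\tfrac1{40}\,(\delta/\alpha^p)^{1/(p+1)}.$$

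*Proof* Put $g=\nabla\ell$. By (6) and $\ell(x)\leqslant U$,
$$U-\alpha\delta/8<h(u)\leqslant(1-\alpha)U+\alpha\ell(z)-(\|g\|/5)^{1+1/p}.$$
Now use $U\geqslant\delta/2$ and the inequality $a+b\geqslant a^{1/(p+1)}b^{p/(p+1)}$ for $a,b\geqslant0$. They give
$$\ell(z)-\delta/4>\delta/8+\alpha^{-1}(\|g\|/5)^{1+1/p}\geqslant\varrho_0\|g\|.\qquad\square$$

**Lemma 2.3** *Let $h(x)\leqslant\delta$, $z\in\mathbb R^n$ and $r>0$. In $O(1+(r^{p+1}/\delta)^{2/(3p+1)})$ steps one can either find $x'$ with $h(x')\leqslant\delta/2$, or certify that $h>\delta/4$ on $z+r\mathbb B$.*

*Proof* Take $\alpha=\min\{1,(\delta/r^{p+1})^{2/(3p+1)}\}$ and start with $U=\delta$. After $\lceil4/\alpha\rceil$ descent steps we have $x'$.

After each null step, project the auxiliary point onto $\{\ell\leqslant\delta/4\}$. If this set is empty, we have the certificate. Otherwise the projection reduces the squared distance to every point of $\{h\leqslant\delta/4\}$ by at least $\varrho_0^2$. So more than $r^2/\varrho_0^2$ null steps also give the certificate. Both counts have the stated order. □

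**Note 2** If $f^*$ is known, apply Lemma 2.3 to $h_{1,f^*}$ with $z=0$, $r=1$ and $\delta=1,\frac12,\frac14,\ldots$. The second outcome never occurs, so $O(\kappa^{2/(3p+1)})$ calls suffice.

## 3 Specific algorithm

The algorithm works in stages. At the start of a stage it holds $(x,t,\delta)$ with
$$0\leqslant f^*-t\leqslant2,\qquad h_{1,t}(x)\leqslant\delta. \tag{7}$$
It has to find a suitable weight $\theta$. Put
$$K=\lceil\log_2(16/\delta)\rceil,\qquad h_j=h_{2^{1-j},\,t}\quad(j=1,\ldots,K).$$
We call $j$ a *level*. A bound $h_j(y)\leqslant U$ with $U\geqslant0$ remains true at all higher levels. Level $j$ is *good* if $h_j(\bar x)\leqslant\delta/4$. Level $K$ is good, and so is every level above a good one. Thus a descent step is useful for higher levels, while a null step is evidence against lower ones.

Put $\beta=2p/(p+1)$. The parameters of a stage are
$$m=10\lceil\log_2K\rceil,\qquad\Lambda=1+\lfloor\log_2m\rfloor,\qquad\eta=\sqrt{10/m},$$
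$$\alpha_0=(\Lambda\delta^{2-\beta})^{1/(1+\beta)},\qquad\tau=\lceil4/(m\alpha_0)\rceil,\qquad\alpha=4/(m\tau)\leqslant\min\{1,\alpha_0\}.$$

The stage keeps an ordered list of *records* $(\lambda_a,\sigma_a,x_a)$, $a=1,2,\ldots$. Each consists of a level, a positive integer size and a point. The list will satisfy
$$\lambda_1\leqslant\lambda_2\leqslant\cdots,\qquad h_{\lambda_a}(x_a)\leqslant U_a:=\delta\Big(1-\frac{\sigma_1+\cdots+\sigma_a}{2m}\Big). \tag{8}$$
We also put $x_0=x$ and $U_0=\delta$. The *rank* of a record is $\lfloor\log_2\sigma\rfloor$, where $\sigma$ is the largest size it has had so far.

A *run from $x_a$ at level $\lambda$* starts from $(x_a,U_a)$ and makes steps for $h_\lambda$ until $\tau$ descent steps have occurred. It lowers the bound by $\tau\alpha\delta/8=\delta/(2m)$.

**Algorithm 3.1** Infeasible method of order $p$ for Problem (1).

**Step 1** (Initial step) Set $x=0$, $t=f(0)-1$ and $\delta=1$.

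**Step 2** (Start a stage) If $\delta\leqslant\varepsilon$, return $x$. Otherwise empty the list, and set $z_i=0$ and $E_i=P_i=0$ for $i=1,\ldots,K$. At all times let
$$w_i=2^{-P_i-E_i/\eta^2}.$$
Perform $m$ *rounds*, each consisting of Steps 3–5, and then go to Step 6.

**Step 3** (Choose the pivot) Choose $j$ such that $\sum_{i\leqslant j}w_i$ and $\sum_{i\geqslant j}w_i$ are both at least half of the total weight. The following rules apply throughout the round.

(a) Every step uses the current value of $z=\sum_{i\leqslant j}w_iz_i\big/\sum_{i\leqslant j}w_i$.

(b) After a null step let $A=\mathbb B\cap\{\ell\leqslant\delta/4\}$. For each $i\leqslant j$, put $e_i=\min\{\eta,\operatorname{dist}(z_i,A)\}$ and add $e_i^2$ to $E_i$. If $A\neq\emptyset$, move $z_i$ a distance $e_i$ toward its projection on $A$.

(c) As soon as null steps have reduced $\sum_{i\leqslant j}w_i$ to at most half of its value at the start of the round, end the round. Discard the transfer or insertion then in progress.

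**Step 4** (Transfers) Repeat the following as long as possible. Take the largest $a$ such that $\lambda_a\geqslant j$ and record $a+1$ exists and has rank at most that of record $a$. Make a run from $x_a$ at level $\lambda_a$. Then replace $x_a$ by the result, increase $\sigma_a$ by one and decrease $\sigma_{a+1}$ by one. Delete record $a+1$ if its size is zero.

**Step 5** (Insertion) Let $b$ be the number of records of level less than $j$. Make a run from $x_b$ at level $j$, and a run from $x_a$ at level $\lambda_a$ for each $a>b$. When all are complete, replace these $x_a$ by the results of their runs. Insert after position $b$ a record of level $j$ and size one, holding the result of the first run. Increase $P_i$ by one for every $i\geqslant j$.

**Step 6** (Change the objective) Let $i$ be the least level with $E_i\leqslant1$, and let $x'$ be the point of the last record of level at most $i$. If $i=1$, set $x:=x'$. Otherwise set
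$$x:=\tfrac78x+\tfrac18x',\qquad t:=t+2^{i-4}\delta.$$
Set $\delta:=\frac{79}{80}\delta$ and go to Step 2.

**Note 3** Step 3 is a weighted majority search [11]. Step 4 borrows the idea of merging by rank from set union algorithms [18]. It keeps the number of runs in Step 5 small.

## 4 Global complexity analysis

**Lemma 4.1** *A stage makes at most $m+60/\varrho^2$ null steps, where $\varrho=\min\{\varrho_0,\eta^2\}$. Every good level $i$ satisfies $E_i\leqslant1$ throughout the stage.*

*Proof* Completed transfers and insertions preserve (8). Whenever a run starts, the total size of the list is at most $m-1$. Hence every step has $U\geqslant\delta/2$, and Lemma 2.2 applies. All the points $z_i$ stay in $\mathbb B$.

Consider a null step, and let $S$ be the mean of $e_i^2$ over $i\leqslant j$ with weights $w_i$. If $A=\emptyset$, then $S=\eta^2\geqslant\varrho^2$. Otherwise $\operatorname{dist}(z_i,A)\leqslant2$, and so $\operatorname{dist}(z_i,A)\leqslant e_i+2e_i^2/\eta^2$. Convexity of the distance and Lemma 2.2 give
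$$\varrho\leqslant\operatorname{dist}(z,A)\leqslant\sqrt S+2S/\eta^2.$$
Since $\varrho\leqslant\eta^2$, we get $S\geqslant\varrho^2/4$ in both cases.

We have $2^{-s}\leqslant1-s/2$ on $[0,1]$. The null step therefore multiplies $\sum_{i\leqslant j}w_i$ by at most $1-\varrho^2/(8\eta^2)$. By rule (c), a round has at most $1+6\eta^2/\varrho^2$ null steps. This proves the first claim.

The point $z_i$ is updated only by steps at levels $\lambda\geqslant j\geqslant i$. If $i$ is good, then $\ell(\bar x)\leqslant h_\lambda(\bar x)\leqslant\delta/4$, so $\bar x\in A$. The update then reduces $\|z_i-\bar x\|^2$ by at least $e_i^2$. Thus $E_i\leqslant\|\bar x\|^2\leqslant1$. □

**Lemma 4.2** *A stage starts at most $7m\Lambda$ runs.*

*Proof* Regard a record of size $\sigma$ as holding $\sigma$ tokens, and give each token the rank of its record. At most $m$ tokens are created. The ranks lie in $\{0,\ldots,\Lambda-1\}$, and the rank of a token never decreases.

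When a record first reaches rank $k$, it holds $2^k$ tokens, all of which reach rank $k$ for the first time. So at most $m2^{-k}$ records ever have rank $k$.

Let $Y_k$ be the size of the last record of rank $k$ in the list, or zero if there is none. We view a transfer as first moving a token, and then updating ranks and deleting an empty record. Since $a$ is maximal in Step 4, the ranks increase strictly from position $a+1$ onward. The donor is therefore the last record of its rank. Each transfer from a donor of rank $k$ thus lowers $Y_k$ by one.

The quantity $Y_k$ can increase in two ways.

- The last record of rank $k$ receives a token. The donor then has rank less than $k$, so this happens at most $m$ times.
- A record acquires or loses rank $k$, where deletion counts as a loss. This happens at most $2m2^{-k}$ times, and each time $Y_k$ rises by at most $2^{k+1}$.

Hence there are at most $5m$ completed transfers for each rank, and at most $5m\Lambda$ in all.

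When Step 5 begins, the records of level at least $j$ have distinct ranks, so it needs at most $\Lambda+1$ runs. A round that ends during Step 4 has one incomplete run and no Step 5. The total is at most $5m\Lambda+m(\Lambda+1)\leqslant7m\Lambda$. □

**Theorem 4.1** *Let $p>0$, assume* (3), *and let $\kappa\geqslant100$. With oracle* (P), *or with oracle* (T) *and $p$-smooth data, Algorithm* 3.1 *returns an $\varepsilon$-solution after $O(\mathcal N_p(\kappa))$ calls.*

*Proof* Condition (7) holds after Step 1. We show that a stage preserves it.

Each round halves the weight of either $\{i\leqslant j\}$ or $\{i\geqslant j\}$, so it multiplies the total weight by at most $3/4$. After $m$ rounds, every level satisfies
$$P_i+E_i/\eta^2\geqslant m\log_2\tfrac43-\log_2K\geqslant0.3m.$$
The level $i$ of Step 6 exists because $K$ is good. It has $E_i/\eta^2\leqslant0.1m$, and hence $P_i\geqslant0.2m$. Tokens never move to higher levels, so the records of level at most $i$ have total size at least $P_i$. By (8),
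$$h_i(x')\leqslant0.9\,\delta.$$
If $i=1$, this gives (7) for the next stage. If $i>1$, level $i-1$ is not good by Lemma 4.1. This means $f^*-t>2^{i-4}\delta$, so the new target $t^+$ is at most $f^*$. The new point $x^+$ satisfies
$$f(x^+)-t^+\leqslant\tfrac78\delta+\tfrac18\,2^{i-1}\delta-2^{i-4}\delta=\tfrac78\delta,\qquad c(x^+)\leqslant\tfrac{79}{80}\delta.$$
Thus (7) is preserved, and the returned point is an $\varepsilon$-solution.

By Lemma 4.2, a stage has at most $7m\Lambda\tau=O(\Lambda/\alpha_0+m\Lambda)$ descent steps. By Lemma 4.1, it has $O(\alpha_0^\beta\delta^{\beta-2}+m^2)$ null steps. The choice of $\alpha_0$ gives
$$\Lambda/\alpha_0=\alpha_0^\beta\delta^{\beta-2}=(\Lambda^p/\delta)^{2/(3p+1)}.$$
Moreover, $m^2=O(\delta^{-2/(3p+1)})$, and $\Lambda=O(\ln\ln\ln\kappa)$ for $\delta>\varepsilon$. Summing over the geometric sequence of values of $\delta$ and using Lemma 2.1 proves the bound. □

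## 5 Lower bound for randomized methods

We allow more than (P) and (T). A *local call* at $y$ returns the germs of $f$ and $c$ at $y$, and hence all their derivatives. A *proximal call* specifies $y$ and a convex nondecreasing function $\Phi:\mathbb R^2\to\mathbb R$ that is 1-Lipschitz in its second argument. It returns the minimizer of
$$\Phi(f(\cdot),c(\cdot))+\frac L{p+1}\|\cdot-y\|^{p+1} \tag{9}$$
and the germs at that point. This covers the improvement functions (2), and also $\theta f+c$ and $\theta f+\max\{c,0\}$.

**Theorem 5.1** *Let $p>0$ and let $\kappa$ be sufficiently large. In some dimension $n\leqslant\kappa^{C}$ there is a probability distribution on problems satisfying* (3) *with the following properties.*

(i) *The objective is a fixed linear function. The constraint is $C^\infty$ and $p$-smooth, and all the problems have a common Slater point.*

(ii) *Any randomized method making at most $\mathcal N_p(\kappa)/C$ local calls finds an $\varepsilon$-solution with probability at most $3/8$. If $p\geqslant1$, this remains true when any of the calls may be proximal calls.*

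We use the classical devices of chains that disclose one coordinate per call, smoothed maxima, and randomly hidden coordinates [6, 7, 14, 19]. The extra factor comes from a random arrangement of many chains, most of which turn out to be irrelevant at the optimal value. We first study this arrangement as a game. The symbols of Sections 3 and 4 are now free for reuse, except for $\beta=2p/(p+1)$.

### 5.1 A search game

Let $k\geqslant1$, $B=2^k$ and $K=2^B$. The integers $1,\ldots,B+1$ are called *blocks*. Each block is a *window of height* 0. For $1\leqslant e\leqslant k$, the first half of each dyadic interval of $2^e$ blocks in $\{1,\ldots,B\}$ is a *window of height $e$*. Windows of different heights are regarded as distinct. The windows containing a given block are nested and have distinct heights.

Each of the $B-1$ windows $v$ of height $e\geqslant1$ has an independent coin $\xi_v\in\{0,1\}$, with
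$$\Pr(\xi_v=1)=\pi_e:=\frac8{e+128}\leqslant\frac1{16}.$$

Levels are assigned to windows by a recursive procedure $\mathrm{Label}(J,I)$. Here $J$ is a dyadic interval of blocks and $I$ is an interval of integers.

- If $J$ is a single block, give its window of height 0 the level $\max I$, and return $I$.
- Otherwise let $|J|=2^e$. Split $J$ into halves $J_1<J_2$, and $I$ into halves $I^-<I^+$. Give the window $v=J_1$ of height $e$ the level $\lambda_v=\max I$. Compute $I'=\mathrm{Label}(J_1,I^-)$. If $\xi_v=1$, replace $I'$ by $I^+$, and call all windows labelled during the call on $J_1$ *decoys*. Return $\mathrm{Label}(J_2,I')$.

Apply this to $J=\{1,\ldots,B\}$ and $I=\{1,\ldots,K\}$. There are only $B-1$ splittings, so all of them are possible. Give the window $\{B+1\}$ the level $\lambda_*$, defined as the maximum of the returned interval.

A call assigns only levels in its input interval, and the minimum of the current interval never decreases. In particular, every decoy has level less than $\lambda_*$.

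Fix an integer $r\geqslant1/\pi_k$, and put $\pi_0=1$. For every window $v$ of height $e$ and every block $b\in v$ there is a *chain* $\omega=(v,b)$. It has level $\lambda_v$ and length $r_\omega=r_v=\lceil\pi_er\rceil$. Its counter starts at zero, and it is *finished* when the counter reaches its length.

The player does not know the coins. A *move* names an integer $j\geqslant1$. Take the first block that contains an unfinished chain of level at least $j$, if there is one. All such chains in that block advance by one, and the player is told which chains advanced and what their levels are. The player *wins* when the chain in block $B+1$ advances.

**Lemma 5.1** *Let $Z$ be the sum of $r_\omega^{1+\beta}$ over the chains whose windows are not decoys. Then $\mathbb EZ\leqslant CBr^{1+\beta}k^{-\beta}$.*

*Proof* Write $2^er^{1+\beta}a_e$ for the expectation of the corresponding sum for one call on $2^e$ blocks. Then $a_0=1$, and
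$$a_e\leqslant(1-\pi_e/2)\,a_{e-1}+\tfrac12(2\pi_e)^{1+\beta}.$$
Since $1-4/x\leqslant(1-1/x)^4$ for $x\geqslant1$, it follows that
$$(e+128)^4a_e\leqslant(e+127)^4a_{e-1}+C(e+128)^{3-\beta}.$$
Summation gives $a_k\leqslant Ck^{-\beta}$. Block $B+1$ adds $r^{1+\beta}=2^{-k}Br^{1+\beta}$, which is absorbed in the bound. □

**Lemma 5.2** *A player with at most $T\leqslant Br/48$ moves wins with probability at most $1/8$.*

*Proof* We may assume that the player is deterministic. Charge each move to the window of least height among those whose chains it advances. Let $N_v$ be the number of moves charged to $v$.

*First, $N_v$ does not depend on $\xi_v$.* Fix the other coins, and compare the labellings for the two values of $\xi_v$. Let $I$ be the input of the call that labels $v$. After $\xi_v$ is read, the current interval stays inside $I$ in both labellings until an enclosing call replaces it by its own $I^+$. From then on the labellings agree. So any window whose level changes starts after $v$ ends, and has level at most $\lambda_v$ in both cases.

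While $v$ has an unfinished chain, a move $j\leqslant\lambda_v$ acts in a block no later than the end of $v$. A move $j>\lambda_v$ involves only unchanged levels. The two plays therefore agree until all chains of $v$ are finished. After that, nothing is charged to $v$.

*Next we bound the player's progress.* A window is *met* once one of its chains has advanced. This first happens in its first block. Let the *position* be the largest first block of a met window, with initial value 1.

Suppose a move raises the position from $b$ to $b'$ by meeting a window of level $\lambda$. Then all chains of level at least $\lambda$ in blocks before $b'$ are already finished. If $b'\leqslant B$, let $v$ be the unique window of positive height that ends at $b'-1$.

*Case 1: $b'=B+1$ or $\xi_v=0$.* The level $\lambda$ lies in the interval returned by the call on the single block $b'-1$. So the chain of height 0 in that block has level at least $\lambda$, and is finished. Hence $b'=b+1$. A move advances at most one chain of height 0, so this case occurs at most $T/r$ times.

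*Case 2: $\xi_v=1$.* Now $\lambda\leqslant\lambda_v$, so all chains of $v$ are finished and $b\in v$. Among the windows that contain $b$ and have smaller height than $v$, let $v'$ have the greatest height. Let $l$ be the number of blocks of $v$ after $v'$.

A met window of smaller height than $v$ cannot contain any of these $l$ blocks. Indeed, it would also contain $b$, and so would lie inside $v'$. All moves that advanced $v$ in these blocks were therefore charged to $v$, and $N_v\geqslant lr_v$.

If $v'$ has height 0, then $b'-b=1+l$. Otherwise $v'$ is the first half of a dyadic interval inside $v$, so $l\geqslant|v'|$ and $b'-b\leqslant2l$. In both cases $b'-b\leqslant1+2N_v/r_v$.

Each $v$ occurs in Case 2 at most once. A win therefore implies
$$B\leqslant T/r+\sum_v\xi_v(1+2N_v/r_v).$$
We have $\mathbb E(\xi_vN_v)/r_v\leqslant\mathbb EN_v/r$ and $\sum_vN_v\leqslant T$. So the right side has expectation at most $3T/r+B/16\leqslant B/8$. Markov's inequality completes the proof. □

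### 5.2 The hard constraint

We need a chain function whose derivatives are bounded independently of its length, since even a logarithmic loss would hide the factor in (5). Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,2]$ and $\psi'(z)=1-\exp(-z)$ for $z\geqslant3$. Then
$$\max\{0,z-4\}\leqslant\psi(z)\leqslant\max\{0,z\},\qquad|\psi^{(a)}|\leqslant C_a(1-\psi')\quad(a\geqslant2).$$
With $\phi_0=-\infty$ and $\psi(-\infty)=0$, define
$$\phi_l(u_1,\ldots,u_l)=u_1+\psi\big(\phi_{l-1}(u_2,\ldots,u_l)-u_1\big).$$
For $i\leqslant l$ we abbreviate $\phi_i(u_1,\ldots,u_i)$ to $\phi_i(u)$.

**Lemma 5.3** *Let $l\geqslant1$.*

(i) *The function $\phi_l$ is convex and $C^\infty$, and its gradient is a probability vector. For each $a\geqslant1$, $\|D^a\phi_l\|$ is bounded independently of $l$.*

(ii) *For each $i$, $\;u_i-4(i-1)\leqslant\phi_l(u)\leqslant\max_ju_j$.*

(iii) *Let $0\leqslant i<l$ and $\bar u=\max_{j>i}u_j$. Then $\phi_i(u)\leqslant\phi_l(u)$. Equality holds if $\phi_l(u)>\bar u$, and also if $i\geqslant1$ and $u_i\geqslant\bar u-2$.*

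*Proof* The map $(y,z)\mapsto y+\psi(z-y)$ is convex, and its gradient is a probability vector. Its value lies between $\max\{y,z-4\}$ and $\max\{y,z\}$. Induction gives the first sentence of (i), all of (ii), and the inequality in (iii).

Let $a\geqslant2$, and suppose that the derivatives of orders $1,\ldots,a-1$ are bounded independently of $l$. The chain rule gives, at each point,
$$\|D^a\phi_l\|\leqslant\psi'\,\|D^a\phi_{l-1}\|+(1-\psi')\,C_a',$$
with $C_a'$ independent of $l$. Induction on $l$ yields $\|D^a\phi_l\|\leqslant C_a'$.

If $u_i\geqslant\bar u-2$, the term $\psi$ at position $i$ vanishes, so $\phi_l(u)=\phi_i(u)$. For the case $\phi_l(u)>\bar u$, use induction on $i$. By (ii), this case cannot occur for $i=0$. For $i\geqslant1$ put $z=\phi_{l-1}(u_2,\ldots,u_l)$. If $z>\bar u$, apply the induction hypothesis to $z$. Otherwise $u_1>z$, and both $\phi_l(u)$ and $\phi_i(u)$ equal $u_1$. □

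Let $\varepsilon$ be small, and take the largest $k$ with $K=2^{2^k}\leqslant\sqrt{\ln(1/\varepsilon)}$. Then $k=\Theta(\ln\ln\ln(1/\varepsilon))$. Put
$$\Delta=\frac\varepsilon{B+1},\qquad s_j=\big(20(B+1)\big)^{j-K-1}\quad(j\geqslant0),\qquad\rho_\omega=\Big(\frac\Delta{4r_\omega}\Big)^{1/(p+1)},$$
where the chain lengths are defined from
$$r=\big\lfloor c_0B^{-1}(k^p/\varepsilon)^{2/(3p+1)}\big\rfloor. \tag{10}$$
The small constant $c_0>0$ depends only on $p$ and is fixed below. Let $\rho=\max_\omega\rho_\omega$. Uniformly in $\omega$,
$$B,\ s_0,\ r_\omega/r=\varepsilon^{o(1)},\qquad r=\varepsilon^{-2/(3p+1)+o(1)},\qquad\rho_\omega=\varepsilon^{3/(3p+1)+o(1)}. \tag{11}$$
In particular $\rho\to0$, while $\varepsilon$ and $\Delta/s_0$ are $o(\rho_\omega^p)$. The numbers $s_j$ are chosen so that
$$\Delta s/s_\lambda\geqslant10\varepsilon\qquad\text{if }\lambda<j\text{ and }s\geqslant s_j/2. \tag{12}$$

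The variable is $w=(s,x)$ with $s\in\mathbb R$. The starting point is $0$, and the objective is $f(w)=s$. For every chain $\omega$ and every $i\leqslant r_\omega$, the vector $x$ has a separate group of $n_0$ coordinates. One coordinate in each group is selected uniformly and independently, and is denoted by $x_{\omega,i}$.

For a chain $\omega$ in block $b$ with level $\lambda$, define
$$A_\omega(s)=6\varepsilon-4b\Delta-\Delta s/s_\lambda,$$
$$\chi_\omega(w)=A_\omega(s)+\rho_\omega^{p+1}\phi_{r_\omega}\big(x_{\omega,1}/\rho_\omega,\ldots,x_{\omega,r_\omega}/\rho_\omega\big).$$
Add three fixed functions:
$$\chi_{\rm I}=-\varepsilon,\qquad\chi_{\rm II}=8\varepsilon-\Delta s/s_0,\qquad\chi_{\rm III}=4\rho^p\big(\sqrt{1+\|w\|^2}-2\big).$$
Let the $\zeta_\omega$ be independent, with a fixed $C^\infty$ density supported in $[0,1]$. The constraint is
$$c(w)=\mathbb E_\zeta\max_\omega\{\chi_\omega(w)+\Delta\zeta_\omega\}, \tag{13}$$
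where the maximum includes the three fixed functions. It is convex and $C^\infty$, and $\max\chi_\omega\leqslant c\leqslant\max\chi_\omega+\Delta$.

**Lemma 5.4** *There is $L\geqslant1$, depending only on $p$, such that the following hold for small $\varepsilon$.*

(i) *The function $c$ is $p$-smooth, $c(\frac12,0)<0$, and* (3) *holds with $D=2$.*

(ii) *If $c_0$ is small enough, then $f^*\leqslant s_{\lambda_*}/2$ with probability at least $7/8$.*

*Proof* (i) We use an elementary fact. A map bounded by $C\sigma^\nu$ and Lipschitz with constant $C\sigma^{\nu-1}$, for some $\sigma>0$, is $\nu$-Hölder with constant $2C$.

Lemma 5.3 gives $\|D^a\chi_\omega\|\leqslant C\rho_\omega^{p+1-a}$ for $1\leqslant a\leqslant q+1$. The same holds for the fixed functions with $\rho_\omega=\rho$. So each $D^q\chi_\omega$ is bounded by $C\rho^\nu$ and has Hölder constant at most $C$.

Write $c=\Delta S(\chi/\Delta)$, where $S(z)=\mathbb E\max_\omega(z_\omega+\zeta_\omega)$. The gradient of $S$ is a probability vector. Each partial derivative of order $1,\ldots,q+1$ is bounded by $C$, as one sees by differentiating the maximum once and the density the remaining times. The number of arguments of $S$ is $\varepsilon^{o(1)}$. By the chain rule,
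$$D^qc=\sum_\omega\vartheta_\omega D^q\chi_\omega+R,\qquad\vartheta=\nabla S(\chi/\Delta).$$
Here $R$ is a sum of at most $C$ terms
$$\Delta^{1-l}D^lS(\chi/\Delta)[D^{a_1}\chi,\ldots,D^{a_l}\chi],\qquad l\geqslant2,\quad a_1+\cdots+a_l=q.$$
By (11), $\rho^{p+1}/\Delta=\varepsilon^{o(1)}/r$. So each such term is bounded by $\varepsilon^{o(1)}r^{1-l}\rho^\nu\leqslant\rho^\nu$, and its derivative is bounded by $\rho^{\nu-1}$. Thus $R$ has Hölder constant at most $C$.

In the same way, $\vartheta$ is Lipschitz into $\ell_1$ with constant $\varepsilon^{o(1)}/(r\rho)\leqslant1/\rho$. Hence
$$\|\vartheta(w)-\vartheta(w')\|_1\leqslant2(\|w-w'\|/\rho)^\nu.$$
Since $\vartheta$ is a probability vector, $\sum_\omega\vartheta_\omega D^q\chi_\omega$ also has Hölder constant at most $C$.

By (12) with $j=K+1$, all the functions $\chi_\omega$ are at most $-\varepsilon$ at $(\frac12,0)$. So this is a Slater point. The function $\chi_{\rm III}$ confines the feasible set to $2\mathbb B$, and $c(0)\leqslant9\varepsilon$. Hence a solution exists and (3) holds.

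(ii) Take $s=s_{\lambda_*}/2$. Put $x_{\omega,i}=-8\varepsilon/\rho_\omega^p$ for every chain that is not a decoy, and let all other coordinates be zero. Then $\|x\|^2=64\varepsilon^2(4/\Delta)^\beta Z$. Lemma 5.1 and (10) give
$$\mathbb E\|x\|^2\leqslant C\varepsilon^{2-\beta}(Br)^{1+\beta}k^{-\beta}\leqslant Cc_0^{1+\beta}.$$
Choose $c_0$ so that this is at most $1/8$. Then $\|x\|\leqslant1$ with probability at least $7/8$.

In that event $\chi_{\rm III}\leqslant-2\rho^p\leqslant-\varepsilon$. The chains that are not decoys are at most $-2\varepsilon$ by Lemma 5.3(ii). The decoys and $\chi_{\rm II}$ are at most $-2\varepsilon$ by (12). So $(s,x)$ is feasible. □

### 5.3 Simulation of the oracle

If the counter of $\omega$ equals $i$, call $x_{\omega,1},\ldots,x_{\omega,i}$ *disclosed* and its other selected coordinates *hidden*. Define $\tilde\chi_\omega$ by replacing $\phi_{r_\omega}$ with $\phi_i$, and define $\tilde c$ from these functions as in (13). Chains with counter zero drop out. Thus $\tilde c$ depends only on disclosed coordinates and on levels known to the player. It is nondecreasing as the game proceeds, and $\tilde c\leqslant c$.

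**Lemma 5.5** *Let $w=(s,x)$.*

(i) *If $\|w\|>5$, then $c(w)=\tilde c(w)$.*

(ii) *If all hidden coordinates satisfy $|x_{\omega,i}|<\rho_\omega/2$, then $c(w)\leqslant\tilde c(w)+8\varepsilon$.*

(iii) *Assume the hypothesis of* (ii). *Suppose that the last two moves were $j$ and $j+1$, and that the coordinates they disclosed satisfy $x_{\omega,i}>-\frac32\rho_\omega$. Suppose also that $s<s_{j+1}$, and that $s>s_j/2$ or $j=1$. Then $c(w)=\tilde c(w)$.*

*The hypotheses are open, so in* (i) *and* (iii) *the germs at $w$ agree.*

*Proof* A chain lying more than $\Delta$ below another function cannot attain the maximum in (13).

(i) Every chain is at most $6\varepsilon+2\rho^p\|w\|$. For $\|w\|>5$ this is less than $\chi_{\rm III}(w)-\Delta$.

(ii) Call a chain *exposed* if $\chi_\omega(w)\neq\tilde\chi_\omega(w)$. An exposed chain is unfinished. If its level is $\lambda$, Lemma 5.3(iii) gives
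$$\chi_\omega(w)<A_\omega(s)+\Delta\leqslant6\varepsilon-\Delta s/s_\lambda. \tag{14}$$
For $s\leqslant0$ this is less than $\chi_{\rm II}(w)-\Delta$, so $c(w)=\tilde c(w)$. For $s>0$ it is at most $\chi_{\rm I}+7\varepsilon$, which proves (ii).

(iii) We may assume $s>0$. Let $\omega$ be exposed, with level $\lambda$. If $\lambda<j$, then (12) and (14) give $\chi_\omega(w)<\chi_{\rm I}-\Delta$.

Now let $\lambda\geqslant j$. Neither of the last two moves advanced $\omega$, since otherwise Lemma 5.3(iii) would show that it is not exposed. So the move $\min\{\lambda,j+1\}$ advanced a chain $\omega'$ in an earlier block, of some level $\lambda'\geqslant\min\{\lambda,j+1\}$. Since $s<s_{j+1}$, we have $s/s_{\lambda'}\leqslant s/s_\lambda+1$. Hence $A_{\omega'}(s)\geqslant A_\omega(s)+3\Delta$.

Apply Lemma 5.3(ii) to a newly disclosed coordinate of $\omega'$. Together with (14), it gives
$$\tilde\chi_{\omega'}(w)>A_{\omega'}(s)-\Delta\geqslant A_\omega(s)+2\Delta>\chi_\omega(w)+\Delta.$$
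So no exposed chain attains the maximum. □

*Proof of Theorem* 5.1 We use the problems just constructed, with $L$ from Lemma 5.4 and $D=2$. Then $\kappa=\Theta(1/\varepsilon)$, and other values of $L$ and $D$ follow by scaling.

Fix the random seed of a method that makes at most $Br/96$ calls. A player of the game simulates a call at $y$ as follows.

1. For a local call, put $w^0=y$. For a proximal call, let $w^0$ minimize (9) with the current $\tilde c$ in place of $c$.
2. Choose the least $j\geqslant1$ such that the first coordinate of $w^0$ is less than $\frac34s_{j+1}$. Make the moves $j$ and $j+1$.
3. Answer the call with the new $\tilde c$ in place of $c$. Let $w$ be the point at which the germ is returned.

The selections of coordinates are independent of the coins, so they act as private randomness of the player. By Lemma 5.2, the player wins with probability at most $1/8$.

Consider the points $y,w^0,w$ of all the calls, and the final output. Say that the simulation is *regular* if each of these points has the following property: either its $x$-part has norm greater than 6, or $|x_{\omega,i}|<\rho_\omega/2$ for all coordinates hidden when the point is computed.

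Given the past, the hidden selections are uniform. A vector of norm at most 6 has at most $144/\rho_\omega^2$ coordinates of absolute value at least $\rho_\omega/2$. Take $n_0$ to be of the order of a sufficiently large fixed power of $1/\varepsilon$. By a union bound, the simulation is then regular with probability at least $7/8$.

We claim that in a regular simulation every answer is correct for $c$. If $\|w\|>5$, then $c=\tilde c$ near $w$ by Lemma 5.5(i). For a local call with $\|w\|\leqslant5$, the same follows from Lemma 5.5(iii).

Consider a proximal call with $\|w\|\leqslant5$, so that $p\geqslant1$. Put $d=w-y$, and let $d_x$ be its $x$-part. Since $L\geqslant1$, the optimality condition for (9) gives
$$\|d\|^{p-1}d_x=-a\nabla_x\tilde c(w)\qquad\text{for some }a\in[0,1]. \tag{15}$$
Thus $\|d_x\|^p\leqslant4\rho^p\leqslant1$, and the $x$-part of $y$ has norm at most 6. By regularity, each newly disclosed coordinate exceeds $-\rho_\omega/2$ at $y$.

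Suppose such a coordinate were at most $-\frac32\rho_\omega$ at $w$. The corresponding component of the left side of (15) would be less than $-\rho_\omega^p$. But the corresponding partial derivative of $\tilde c$ is at most $\rho_\omega^p$: the chain contributes at most $\rho_\omega^p$, and $\chi_{\rm III}$ contributes a nonpositive amount. This contradicts (15).

It remains to locate the first coordinate of $w$. Let $F_0\leqslant F_1$ be the objectives (9) for the old and the new $\tilde c$. Lemma 5.5(i) and (ii), applied at $w^0$ before the moves, give
$$F_0(w)\leqslant F_1(w)\leqslant F_1(w^0)\leqslant F_0(w^0)+8\varepsilon.$$
For $p\geqslant1$, the function $\|\cdot\|^{p+1}$ exceeds each of its linearizations by at least $2^{1-p}$ times the $(p+1)$th power of the distance to the base point [15, Lemma 4.2.3]. Since $w^0$ minimizes $F_0$, it follows from (11) that
$$\|w-w^0\|\leqslant C\varepsilon^{1/(p+1)}<s_1/4.$$
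All hypotheses of Lemma 5.5(iii) now hold, so $c=\tilde c$ near $w$. Whenever $c=\tilde c$ near the answer $w$ to a proximal call, convexity shows that $w$ is also the true minimizer of (9). The claim is proved.

With probability at least $5/8$, the simulation is regular, the player does not win, and $f^*\leqslant s_{\lambda_*}/2$. In this event the method's true output is the simulated output $\hat w=(\hat s,\hat x)$. There are three cases.

- If $\|\hat w\|>5$, then $c(\hat w)\geqslant\chi_{\rm III}(\hat w)>\varepsilon$.
- If $\hat s>s_{\lambda_*}$, then $f(\hat w)-f^*>s_{\lambda_*}/2>\varepsilon$.
- Otherwise, use the chain in block $B+1$, all of whose coordinates are hidden. Lemma 5.3(ii) gives $c(\hat w)\geqslant2\varepsilon-2\Delta>\varepsilon$.

So the output is not an $\varepsilon$-solution. Finally, $Br/96=\Theta(\mathcal N_p(\kappa))$ by (10). Averaging over the seed proves the theorem. □

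**Note 4** In [17], the function $H(x)=\min_y\{h_{1,f(x)}(y)+\frac12\|y-x\|^2\}$ is treated as an ordinary Moreau–Yosida regularization. This is not valid in general, because the target moves with $x$. For $f(x)=-x$ and $c(x)=x$, one finds $H(x)=x/2+x^2/8$ near the solution $0$, so $H'(0)\neq0$.

Theorem 5.1 with $p=1$ also limits every possible substitute for $H$. Suppose that each problem gave a convex function with an $O(L)$-Lipschitz gradient and a minimizer within $O(D)$ of the starting point. Suppose that $O(1)$ subproblems (4) sufficed to evaluate this gradient, and to turn an $\varepsilon$-minimizer into an $O(\varepsilon)$-solution. The fast gradient method would then solve (1) in $O(\sqrt\kappa)$ calls, which is impossible.

## 6 R-linear convergence under a growth condition

Let $X^*$ be the solution set of (1), and assume that for some known $\mu>0$,
$$\max\{f(x)-f^*,c(x)\}\geqslant\mu\operatorname{dist}(x,X^*)^{p+1}\qquad\text{for all }x. \tag{16}$$
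For $p=1$ this holds when $f$ and $c$ are $2\mu$-strongly convex. Under (16) all stages have comparable cost, so the search for the weight can be spread over them.

**Theorem 6.1** *Let $p>0$, assume* (3) *and* (16), *and let $\kappa\geqslant2$ and $Q=L/\mu$. With oracle* (P), *or with oracle* (T) *and $p$-smooth data, a deterministic method finds an $\varepsilon$-solution in $O((1+Q)^{2/(3p+1)}\ln\kappa)$ calls.*

*Proof* We return to the normalization $L=D=1$ and the notation $h_j=h_{2^{1-j},t}$. Maintain $(x,t,\delta)$ satisfying (7), and a level $j$ such that
$$j=1\quad\text{or}\quad f^*-t\geqslant2^{j-4}\delta. \tag{17}$$
Start as in Step 1, with $j=1$. By (7) and (16), a solution lies within $r=(Q\delta)^{1/(p+1)}$ of $x$. Apply Lemma 2.3 to $h_j$ with $z=x$ and this $r$. It takes $O((1+Q)^{2/(3p+1)})$ calls.

If the outcome is the certificate, then $f^*-t>2^{j-3}\delta$. Increase $j$ by one.

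Otherwise we obtain $x'$ with $h_j(x')\leqslant\delta/2$. If $j=1$, replace $x$ by $x'$. If $j>1$, replace $(x,t,j)$ by
$$\big(\tfrac78x+\tfrac18x',\ \ t+2^{j-5}\delta,\ \ j-1\big).$$
In both cases the new point and target satisfy $f(x)-t\leqslant\frac78\delta$ and $c(x)\leqslant\frac{15}{16}\delta$. Replace $\delta$ by $\frac{15}{16}\delta$. Conditions (7) and (17) are preserved.

After $O(\ln\kappa)$ reductions we have $\delta\leqslant\varepsilon$. By (7) and (17), $j=O(\ln\kappa)$ throughout. Each reduction lowers $j$ by at most one, so the certificate also occurs only $O(\ln\kappa)$ times. □

**Note 5** For $p=1$ and smooth strongly convex data, the constrained scheme of Nesterov [15, Section 2.3.5] has an additional factor $\ln Q$. Theorem 6.1 removes it. For large $Q$ and $\kappa\geqslant Q^2$, the resulting bound has the order of the classical lower bound for unconstrained problems [15, Section 2.1.4].

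## 7 Conclusions

Under the normalization (3), we have determined the high-dimensional oracle complexity of convex programming with an unknown optimal value and no bound on the multiplier. It is $\Theta(\mathcal N_p(\kappa))$ for Taylor oracles with every $p>0$, and for exact proximal steps on the improvement function with every $p\geqslant1$. The answer is the same for deterministic and randomized methods. A changing objective therefore has an unavoidable cost, equal to the factor $(\ln\ln\ln\kappa)^{2p/(3p+1)}$. This factor disappears when the optimal value is known or when the growth condition (16) holds.

## References

1. Aravkin A Y, Burke J V, Drusvyatskiy D, Friedlander M P, Roy S. Level-set methods for convex optimization. Math Program, 2019, 174: 359–390
2. Arjevani Y, Shamir O, Shiff R. Oracle complexity of second-order methods for smooth convex optimization. Math Program, 2019, 178: 327–360
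3. Carmon Y, Hausler D, Jambulapati A, Jin Y, Sidford A. Optimal and adaptive Monteiro–Svaiter acceleration. In: Adv Neural Inf Process Syst, Vol 35, 2022
4. Deng Q, Lan G, Lin Z. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319
5. Doikov N, Nesterov Yu. High-order optimization methods for fully composite problems. SIAM J Optim, 2022, 32(3): 2402–2427
6. Garg A, Kothari R, Netrapalli P, Sherif S. Near-optimal lower bounds for convex optimization for all orders of smoothness. In: Adv Neural Inf Process Syst, Vol 34, 2021
7. Guzmán C, Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J Complexity, 2015, 31(1): 1–14
8. Kovalev D, Gasnikov A. The first optimal acceleration of high-order methods in smooth convex optimization. In: Adv Neural Inf Process Syst, Vol 35, 2022
9. Lan G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math Program, 2015, 149: 1–45
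10. Lin Z, Zhang Z. Accelerated prox-level methods for unknown piecewise-smooth optimization II: Function-constrained optimization. arXiv:2609.03251
11. Littlestone N, Warmuth M K. The weighted majority algorithm. Inform and Comput, 1994, 108(2): 212–261
12. Mifflin R, Sun D F, Qi L Q. Quasi-Newton bundle-type methods for nondifferentiable convex optimization. SIAM J Optim, 1998, 8(2): 583–603
13. Monteiro R D C, Svaiter B F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J Optim, 2013, 23(2): 1092–1125
14. Nemirovsky A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization. New York: Wiley, 1983
15. Nesterov Yu. Lectures on Convex Optimization, 2nd ed. Cham: Springer, 2018
16. Sagastizábal C, Solodov M. An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter. SIAM J Optim, 2005, 16(1): 146–169
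17. Shen J, Guo F F, Pang L P. Convergence analysis of an infeasible quasi-Newton bundle method for nonsmooth convex programming. Front Math China, 2023, 18(5): 367–380
18. Tarjan R E. Efficiency of a good but not linear set union algorithm. J ACM, 1975, 22(2): 215–225
19. Woodworth B, Srebro N. Tight complexity bounds for optimizing composite objectives. In: Adv Neural Inf Process Syst, Vol 29, 2016
20. Zhang H, Chen L, Xu J, Zhang J. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530
21. Zhang Z, Lan G. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807
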